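\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{One three-element language decides which linear identities force a majority polymorphism in second order conservative languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper describes all systems of linear identities that force a second order conservative constraint language to have a majority polymorphism.
They are exactly the systems that fail in one explicit language on three elements.
For idempotent operators one of these systems is the weakest, and the majority polymorphism is built from it by an explicit rule.
In particular, $3$-permutability is sufficient and $4$-permutability is not.
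For second order languages on a finite set that are only required to contain the subsets with at most two elements, linear equations modulo $2$ are the only further obstruction.
\end{abstract}

\section{Introduction}

The identities satisfied by the polymorphisms of a constraint language tell which algorithms solve its constraint satisfaction problem.
A majority polymorphism is especially useful, because it turns local consistency into global consistency \cite{JCC}.
Vodolazskiy \cite{Vod} showed how to turn a Maltsev polymorphism of a second order conservative language into a majority polymorphism.
Second order means that all constraints are unary or binary.
We weaken both the Maltsev identities and conservativity in this statement.
\begin{itemize}
\item The Maltsev polymorphism can be replaced by two operators of arity five, which we call a coupled pair.
The majority polymorphism is still explicit. The domain may be infinite, and only its subsets with at most three elements have to be in the language (Theorem \ref{thm:three}).
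\item On a finite domain the subsets with at most two elements are enough, unless the language expresses a parity equation in three variables (Theorem \ref{thm:two}).
\item No further weakening by linear identities is possible. A linear system forces a majority polymorphism in second order conservative languages if and only if idempotent operators that satisfy it always generate a coupled pair.
This can be tested on a single three-element language (Theorem \ref{thm:all}).
\end{itemize}

The closest earlier results are due to Kazda and to Hell and Rafiey.
Kazda proved that Maltsev implies majority for digraphs \cite{KazdaDi}.
He also proved that a finite second order $3$-conservative language with a Taylor polymorphism has bounded width, and that this fails for $2$-conservative languages \cite{KazdaBin}.
For finite second order $3$-conservative languages this has two consequences.
Together with \cite{BIMMVW} it gives a majority polymorphism from a $3$-edge polymorphism, which already covers the Maltsev case.
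Together with \cite{Barto} it gives a near unanimity polymorphism of some arity from $3$-permutability.
The identities of a coupled pair follow from either hypothesis, and in the second case we obtain arity three (Corollary \ref{cor:chain}).
For a single undirected graph with all unary relations, arity three follows from \cite{BFHHM}.
Conservative digraphs that are $n$-permutable for some $n$ were described in \cite{EHLR}.

Hell and Rafiey \cite[Theorem 4.2]{HR} characterized the digraphs with a conservative majority polymorphism by a forbidden system of walks.
The rule of returning the first argument that is not ruled out, and its verification in Lemma \ref{lem:majority}, are adapted from their work.
Our part is a local test for ruling arguments out and the proof that some argument survives.
Lemma \ref{lem:helly} is a form of the known connection between majority operators and the Helly property \cite{FV,JCC}.
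Testing identities on one blocking structure is a method taken from \cite{BOP,Oprsal}.
All proofs below are self-contained.

\section{Main definitions}

The set $X$ is nonempty, and it may be infinite unless stated otherwise.
We write constraints as relations instead of their indicator functions.

\begin{definition}
A second order language on $X$ is a set $\Gamma$ of unary and binary relations on $X$.
It is $k$-conservative if it contains every subset of $X$ with at most $k$ elements, and conservative if it contains every subset of $X$.
\end{definition}

\begin{definition}
An operator $\varphi:X^n\to X$ preserves a relation $R$ if applying $\varphi$ coordinatewise to any $n$ tuples of $R$ gives a tuple of $R$.
A polymorphism of $\Gamma$ is an operator that preserves all relations of $\Gamma$.
A relation is invariant if all polymorphisms of $\Gamma$ preserve it.
\end{definition}

We use two elementary facts freely.
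Projections and compositions of polymorphisms are polymorphisms.
An operator that preserves some relations also preserves every relation defined from them by conjunction, equality and existential quantification.
Note that polymorphisms of a $2$-conservative language are idempotent: $\varphi(x,\dots,x)=x$.

\begin{definition}
A near unanimity operator is an operator of arity at least three that returns $x$ whenever all its arguments, except possibly one, equal $x$.
A majority operator is a ternary near unanimity operator.
\end{definition}

\begin{definition}
Ternary operators $p_1,\dots,p_n$ form a Hagemann--Mitschke chain of length $n$ if for all $x,y$ and all $i<n$
$$p_1(x,y,y)=x,\qquad p_i(x,x,y)=p_{i+1}(x,y,y),\qquad p_n(x,x,y)=y.$$
\end{definition}

Such a chain expresses $(n+1)$-permutability \cite{HM}. A chain of length one is a Maltsev operator.

\begin{definition}\label{def:pair}
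Operators $g,h:X^5\to X$ form a coupled pair if there is an operator $f:X^3\to X$ such that for all $x,y,z$
\begin{gather*}
f(x,y,z)=g(x,y,z,x,z)=h(x,y,z,x,y),\\
f(y,x,x)=g(y,y,y,x,x)=h(y,y,y,x,x)=x.
\end{gather*}
\end{definition}

\begin{definition}
An identity is linear if each of its sides is a variable or one operator symbol, of positive arity, applied to variables.
A language satisfies a system $\Sigma$ of identities if the symbols of $\Sigma$ can be interpreted as its polymorphisms so that all the identities hold.
\end{definition}

\begin{definition}
A two-element subset of $X$ is a parity subset of $\Gamma$ if its elements can be named $0$ and $1$ so that the ternary relation $x+y+z\equiv 1 \pmod 2$ on it is invariant.
\end{definition}

For a three-element set $T=\{a,b,c\}$ we write
$$E_T(a)=\{(a,a)\}\cup\{b,c\}^2,\qquad P_T(a,b)=T^2\setminus\{(a,b),(b,a)\}.$$

\begin{definition}
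The language $\Delta$ on $T=\{0,1,2\}$ consists of all unary relations, the equivalence $E_T(0)$, and the two relations
$$N_i=\{(v,w)\in T^2 : v\neq i \text{ or } w=0\},\qquad i=1,2.$$
\end{definition}

\section{The result}

\begin{lemma}\label{lem:examples}
Each of the following generates a coupled pair: a Maltsev operator $p$, a Hagemann--Mitschke chain $p_1,p_2$, a majority operator $m$, and a $3$-edge operator $e$, that is, an operator with $e(y,y,x,x)=e(y,x,y,x)=e(x,x,x,y)=x$.
\end{lemma}
\begin{proof}
In each row the identities of Definition \ref{def:pair} follow by substitution.
$$\begin{array}{c|c|c|c}
 & f(x,y,z) & g(x,y,z,u,v) & h(x,y,z,u,v)\\ \hline
p & z & v & p(v,y,z)\\
p_1,p_2 & p_1(y,y,z) & p_2(y,z,v) & p_1(v,y,z)\\
m & m(x,y,z) & m(u,y,v) & m(u,v,z)\\
e & e(y,y,z,x) & e(y,y,v,u) & e(y,v,z,u)
\end{array}$$
\end{proof}

A coupled pair need not generate a $3$-edge operator.
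The Boolean chain $p_1=x\vee(\neg y\wedge z)$, $p_2=z\vee(\neg y\wedge x)$ preserves $\{0,1\}^3\setminus\{000\}$, while a $3$-edge operator sends $110,100,010,001$ to $000$.

Given a coupled pair, let $S=\{s_1,s_2,s_3\}$, where
\begin{gather*}
s_1(x,y,z,u,v)=f(x,u,v),\qquad s_2=g,\\
s_3(x,y,z,u,v)=h(x,y,z,v,u).
\end{gather*}
Every $s\in S$ satisfies $s(y,y,y,x,x)=x$. We write $s(\alpha,u,v)$ when the first three arguments form a triple $\alpha$.

\begin{lemma}\label{lem:depends}
Let a coupled pair preserve a two-element set $\{b,c\}$.
Then for some $s\in S$ the map $\alpha\mapsto s(\alpha,b,c)$ takes both values $b$ and $c$ on $\{b,c\}^3$.
\end{lemma}
\begin{proof}
Otherwise all three maps are constant. Using this for $s_2$, $s_1$ and $s_3$ in turn, we get the contradiction
\begin{align*}
c&=f(b,c,c)=g(b,c,c,b,c)=g(b,b,c,b,c)=f(b,b,c)\\
 &=f(c,b,c)=h(c,b,c,c,b)=h(c,b,b,c,b)=f(c,b,b)=b.\qedhere
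\end{align*}
\end{proof}

Until Theorem \ref{thm:three}, fix a coupled pair $g,h$ that preserves all subsets with at most three elements.
Call a relation \emph{closed} if $g$ and $h$ preserve it.

\begin{definition}\label{def:rejected}
Let $T=\{a,b,c\}$. The triple $(a;b,c)$ is rejected if $a\notin\{b,c\}$ and at least one of the following holds:
\begin{enumerate}
\item[(R0)] $b=c$;
\item[(R1)] $s(\alpha,x,y)\neq a$ for all $s\in S$, $\alpha\in T^3$ and $x,y\in\{b,c\}$;
\item[(R2)] $b\neq c$ and $E_T(a)$ is closed;
\item[(R3)] $b\neq c$ and at least one of $P_T(a,b)$, $P_T(a,c)$ is closed.
\end{enumerate}
This notion is symmetric in $b$ and $c$.
Position $i$ of $(x_1,x_2,x_3)$ is rejected if $(x_i;x_j,x_k)$ is rejected, where $\{i,j,k\}=\{1,2,3\}$.
\end{definition}

\begin{lemma}\label{lem:witness}
Suppose that a closed binary relation $R$ satisfies
\begin{equation}\label{eq:witness}
(a,u),(b,v),(c,v)\in R,\qquad (a,v)\notin R
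\end{equation}
for some $u,v$. Then $(a;b,c)$ is rejected.
Conversely, such $R,u,v$ exist for every triple rejected by (R0), (R2) or (R3).
\end{lemma}
\begin{proof}
Condition \eqref{eq:witness} gives $a\notin\{b,c\}$, so we may assume that $b\neq c$.
Let $Q$ consist of the pairs $(x,y)\in T^2$ such that $(x,w),(y,w)\in R$ for some $w\in\{u,v\}$. This relation is closed. There are three cases.
\begin{itemize}
\item Neither $(b,u)$ nor $(c,u)$ is in $R$. Then $Q=E_T(a)$, so (R2) holds.
\item Exactly one of them is in $R$, say $(c,u)$. Then $Q=P_T(a,b)$, so (R3) holds.
\item Both are in $R$. Then every value $s(\alpha,x,y)$ in (R1) is $R$-related to $s(u,u,u,v,v)=v$. It therefore differs from $a$, so (R1) holds.
\end{itemize}
For the converse take $u=a$. In case (R0) take the equality relation and $v=b$. In case (R2) take $E_T(a)$ and $v=b$.
In case (R3) take $P_T(a,v)$ with a suitable $v\in\{b,c\}$.
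\end{proof}

\begin{lemma}\label{lem:back}
Let $R$ be closed, $(a,a'),(b,b'),(c,c')\in R$ and $(a,b'),(a,c')\notin R$.
If $(a';b',c')$ is rejected, then so is $(a;b,c)$.
\end{lemma}
\begin{proof}
We have $a\notin\{b,c\}$, and $a'$ is the only element of $T'=\{a',b',c'\}$ to which $a$ is $R$-related.

Suppose that $(a';b',c')$ satisfies (R1). Given $\alpha\in\{a,b,c\}^3$ and $x,y\in\{b,c\}$, choose $\alpha'\in T'^3$ and $x',y'\in\{b',c'\}$ to which they are $R$-related coordinatewise.
The value $s(\alpha',x',y')$ lies in $T'\setminus\{a'\}$, so $s(\alpha,x,y)\neq a$. Thus $(a;b,c)$ satisfies (R1).

Otherwise Lemma \ref{lem:witness} gives a closed relation $R'$ that satisfies \eqref{eq:witness} for $(a';b',c')$. Then the closed relation
$$\{(x,z): (x,y)\in R \text{ and } (y,z)\in R' \text{ for some } y\in T'\}$$
satisfies \eqref{eq:witness} for $(a;b,c)$ with the same $u,v$, and Lemma \ref{lem:witness} applies.
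\end{proof}

\begin{lemma}\label{lem:survives}
Every triple has a position that is not rejected.
\end{lemma}
\begin{proof}
A position holding a repeated value is not rejected.
Suppose then that $T=\{a,b,c\}$ has three elements and that $(a;b,c)$, $(b;a,c)$, $(c;a,b)$ are all rejected.
However the three elements are named,
\begin{equation}\label{eq:nota}
s(a,a,a,b,c)\neq a\quad\text{for all } s\in S.
\end{equation}
In case (R1) this is immediate. In the other cases take $R$ as in \eqref{eq:witness}; the left side is $R$-related to $s(u,u,u,v,v)=v$.

Assume first that two of the three triples satisfy (R1). Name the elements so that these are $(b;a,c)$ and $(c;a,b)$. The element
$$f(a,b,c)=s_1(a,a,a,b,c)=s_2(a,b,c,a,c)=s_3(a,b,c,b,a)$$
differs from $a$ by \eqref{eq:nota}, and from $b$ and $c$ by (R1). This is impossible, as $T$ is closed.

Hence at least two of the triples satisfy (R2) or (R3). We claim that $P=P_T(b,c)$ is closed for a suitable naming.
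This is clear if one of the triples satisfies (R3).
If none does, we may assume that $E_T(b)$ and $E_T(c)$ are closed.
Their composition is $T^2\setminus\{(b,c)\}$, and its intersection with its converse is $P$.

Take $s$ from Lemma \ref{lem:depends} for $b,c$.
The relation $P$ is reflexive, and $a$ is $P$-related to all of $T$.
So $s(a,a,a,b,c)$ is $P$-related to $s(\alpha,b,c)$ for every $\alpha\in\{b,c\}^3$, and thus to both $b$ and $c$.
The only such element is $a$, which contradicts \eqref{eq:nota}.
\end{proof}

\begin{definition}
The derivative operator of the pair $g,h$ is
$$m(x_1,x_2,x_3)=x_i,$$
where $i$ is the least position of $(x_1,x_2,x_3)$ that is not rejected.
\end{definition}

\begin{lemma}\label{lem:majority}
The derivative operator is a majority operator. It preserves all unary relations and all closed binary relations.
\end{lemma}
\begin{proof}
The majority identities follow from (R0). Unary relations are preserved because $m$ returns one of its arguments.

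Let $R$ be closed and $(x_l,y_l)\in R$ for $l=1,2,3$.
Let $i$ and $j$ be the least positions that are not rejected in $\overline x=(x_1,x_2,x_3)$ and $\overline y=(y_1,y_2,y_3)$ respectively.
Suppose that $(x_i,y_j)\notin R$. Then $i\neq j$; let $k$ be the third position.

If $(x_k,y_j)\in R$, then Lemma \ref{lem:witness} with $u=y_i$ and $v=y_j$ rejects position $i$ of $\overline x$. So $(x_k,y_j)\notin R$.
The same argument for the converse of $R$ gives $(x_i,y_k)\notin R$.
Now Lemma \ref{lem:back} shows that position $i$ of $\overline y$ is not rejected, so $j\le i$.
Applied to the converse of $R$, it gives $i\le j$. This contradicts $i\neq j$.
\end{proof}

\begin{theorem}\label{thm:three}
A second order $3$-conservative language on any set has a majority polymorphism if and only if it has a coupled pair $g,h$ of polymorphisms.
In that case the derivative operator of $g,h$ is a majority polymorphism.
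Its value at $(x,y,z)$ is found by a bounded number of evaluations of $g$ and $h$ on the set $\{x,y,z\}$.
\end{theorem}
\begin{proof}
A majority polymorphism gives a coupled pair by Lemma \ref{lem:examples}.
Conversely, a coupled pair of polymorphisms preserves all subsets with at most three elements, and all relations of the language are closed.
So Lemma \ref{lem:majority} applies. The last statement is clear from Definition \ref{def:rejected}.
\end{proof}

We turn to $2$-conservative languages. Here a ternary polymorphism need not return one of its arguments, and a different argument is required.

\begin{lemma}\label{lem:helly}
Let $\Gamma$ be a second order $2$-conservative language on a finite set with no majority polymorphism.
Then there are an invariant set $D$, two-element sets $B_i=\{0_i,1_i\}$ and invariant relations $R_i\subseteq D\times B_i$, $i=1,2,3$, such that the sets
$$Z_i=\{d:(d,0_i)\in R_i\},\qquad U_i=\{d:(d,1_i)\in R_i\}$$
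satisfy, for all $i$ and $j$,
$$Z_i\cup U_i=D,\qquad Z_i\cap Z_j\neq\emptyset,\qquad Z_1\cap Z_2\cap Z_3=\emptyset.$$
\end{lemma}
\begin{proof}
For $\overline x,\overline y\in X^3$ put
$$R[\overline x,\overline y]=\{(t(\overline x),t(\overline y)): t \text{ is a ternary polymorphism of }\Gamma\}.$$
This relation is invariant. Call a map $m:V\to X$, where $V\subseteq X^3$, compatible if $(m(\overline x),m(\overline y))\in R[\overline x,\overline y]$ for all $\overline x,\overline y\in V$.
A compatible map defined on all of $X^3$ is a polymorphism, since it agrees with some polymorphism on any two triples and $\Gamma$ is of second order.

On the triples with a repeated entry let $m$ return that entry.
This map is compatible: any two such triples hold their repeated entries in a common position, and the projection to this position serves as $t$.
Extend $m$ to a maximal compatible map with domain $V$. As there is no majority polymorphism, some triple $\overline x$ is not in $V$.

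For $\overline y\in V$ consider the invariant set $C(\overline y)=\{d:(d,m(\overline y))\in R[\overline x,\overline y]\}$.
Any two of these sets meet, because if $t$ agrees with $m$ on $\overline y$ and $\overline z$, then $t(\overline x)\in C(\overline y)\cap C(\overline z)$.
No element $d$ lies in all of them, because setting $m(\overline x)=d$ would give a larger compatible map.
Choose a minimal subfamily $C(\overline y_1),\dots,C(\overline y_k)$ with empty intersection. Then $k\ge3$.

For $i=1,2,3$ choose $a_i$ lying in all $C(\overline y_j)$ with $j\neq i$, and write $a_i=t_i(\overline x)$ for a polymorphism $t_i$.
Put $0_i=m(\overline y_i)$ and $1_i=t_i(\overline y_i)$. These elements differ, since $a_i\notin C(\overline y_i)$.
Let $D$ consist of the elements that lie in $C(\overline y_j)$ for all $j>3$ and are $R[\overline x,\overline y_i]$-related to some element of $B_i$ for each $i\le3$.
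This set is invariant and contains $a_1,a_2,a_3$.
With $R_i=R[\overline x,\overline y_i]\cap(D\times B_i)$ we have $Z_i=D\cap C(\overline y_i)$, and the three conditions follow.
\end{proof}

\begin{lemma}\label{lem:maps}
In the situation of Lemma \ref{lem:helly}, suppose that $\Gamma$ has a coupled pair of polymorphisms.
Then each of the sets $M_i=Z_i\cap U_i$ is empty.
\end{lemma}
\begin{proof}
For $\{i,j,k\}=\{1,2,3\}$ choose $a_i\in Z_j\cap Z_k$. Any element of $Z_j\cap Z_k$ lies in $U_i\setminus Z_i$. We start with three observations.
\begin{enumerate}
\item[(A)] Let $a\in D$ and $s\in S$. If $b$ and $c$ both lie in one of the six sets $Z_l,U_l$, then so does $s(a,a,a,b,c)$.
This holds because $a$ is $R_l$-related to some $w\in B_l$ and $s(w,w,w,x,x)=x$.
\item[(B)] Let $M_i\neq\emptyset$, $b\in Z_i$ and $c\in U_i$. Then some $d\in M_i$ lies in each of the six sets that contains both $b$ and $c$.
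To see this, take $a\in M_i$, take $s$ from Lemma \ref{lem:depends} for $0_i,1_i$, and put $d=s(a,a,a,b,c)$.
This element is $R_i$-related to $s(\alpha,0_i,1_i)$ for all $\alpha\in B_i^3$, so $d\in M_i$. The rest is (A).
\item[(C)] If $M_i\neq\emptyset$, then $M_i\cap Z_k\neq\emptyset$ for each $k\neq i$. This is (B) with $b=a_j$ and $c=a_i$.
\end{enumerate}

Suppose that two of the sets $M_i$ are nonempty. After renumbering, they are $M_2$ and $M_3$.
By (C) there are
$$b\in M_3\cap Z_1,\qquad c\in M_2\cap Z_1,\qquad b'\in M_2\cap Z_3.$$
Then $b\in U_2$ and $c\in U_3$. Observation (B) for $i=3$ and the elements $b',c$ gives $a\in M_2\cap M_3$.
So $a,b,c$ all lie in $U_2\cap U_3$. Consider
$$d=f(a,b,c)=g(a,b,c,a,c)=h(a,b,c,a,b).$$
It lies in $Z_1$ by (A) for $s_1$.
It is $R_2$-related to $g(1_2,1_2,1_2,0_2,0_2)=0_2$ and $R_3$-related to $h(1_3,1_3,1_3,0_3,0_3)=0_3$.
Hence $d\in Z_1\cap Z_2\cap Z_3$, a contradiction.

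Suppose now that exactly one of the sets is nonempty, say $M_3$.
Then $R_1$ and $R_2$ are the graphs of maps $r_1$ and $r_2$ defined on $D$.
By (C) we can choose $a\in M_3\cap Z_2$ and $b\in M_3\cap Z_1$. Put $c=a_3$. Then $a,b,c\in U_3$.
For $i=1,2$ the map $r_i$ sends $\{a,b\}$ bijectively onto $B_i$.
For $x\in D$ let $\rho_i(x)$ be the element of $\{a,b\}$ with the same image under $r_i$ as $x$.
The graph of $\rho_i$ is invariant, so $\rho_i$ commutes with all polymorphisms.
The map $\rho=(\rho_1,\rho_2)$ satisfies
$$\rho(a)=(a,a),\qquad\rho(b)=(b,b),\qquad\rho(c)=(b,a).$$
The equality $\rho(x)=(b,a)$ means that $x\in Z_1\cap Z_2$, so it fails for every $x\in Z_3$.

By Lemma \ref{lem:depends}, for some $s\in S$ the map $\sigma(\alpha)=s(\alpha,b,a)$ is not constant on $\{a,b\}^3$.
So there are triples $\alpha,\beta$ with $\sigma(\alpha)\neq\sigma(\beta)$ that differ in only one position $l$, where $\alpha_l=b$ and $\beta_l=a$.
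For $x\in U_3$ let $F(x)=s(\gamma,b,a)$, where $\gamma$ is $\alpha$ with $x$ put in position $l$.
This element is $R_3$-related to $s(1_3,1_3,1_3,w,w)=w$ for both $w\in B_3$, so $F(x)\in M_3$.

Now $\rho(F(c))=(\sigma(\alpha),\sigma(\beta))$ has distinct entries and is not $(b,a)$, so it is $(a,b)$.
It follows that $\rho(F(F(c)))=(\sigma(\beta),\sigma(\alpha))=(b,a)$. This contradicts $F(F(c))\in Z_3$.
\end{proof}

\begin{theorem}\label{thm:two}
A second order $2$-conservative language on a finite set has a majority polymorphism if and only if it has a coupled pair of polymorphisms and no parity subset.
\end{theorem}
\begin{proof}
A majority polymorphism gives a coupled pair by Lemma \ref{lem:examples}.
It also excludes parity subsets, since it sends $100,010,001$ to $000$.

Suppose that there is a coupled pair but no majority polymorphism. We shall find a parity subset.
By Lemmas \ref{lem:helly} and \ref{lem:maps}, each $R_i$ is the graph of a map $r_i:D\to B_i$.
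Choose $a_1,a_2,a_3$ as in the last proof, so that $r_i(a_i)=1_i$ and $r_i(a_j)=0_i$ for $j\neq i$.
For $i\neq j$ the relation
$$\{(r_i(d),r_j(d)): d\in\{a_i,a_j\}\}=\{(1_i,0_j),(0_i,1_j)\}$$
is an invariant bijection $B_i\to B_j$ that exchanges the labels $0$ and $1$.
The composition $B_i\to B_k\to B_j$ through the third set keeps the labels, and $B_1\to B_2\to B_3\to B_1$ exchanges them.
Hence every polymorphism acts on $B_1,B_2,B_3$ as the same Boolean function, and this function commutes with negation.
We drop the indices of $0$ and $1$.

Let $L\subseteq B_1^3$ be the set of triples
$$(t(1,0,0),\,t(0,1,0),\,t(0,0,1)),$$
where $t$ ranges over the ternary polymorphisms.
This relation is invariant and contains $100$, $010$ and $001$.
The triple of $t$ lists the images of $t(a_1,a_2,a_3)$ under $r_1,r_2,r_3$, so $000\notin L$.
The triple also determines $t$ on $B_1$, since $t$ is idempotent and commutes with negation there.

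Suppose that $L$ has a triple with exactly two ones. Permuting the arguments, we get a polymorphism $t$ with the triple $110$.
On $B_1$ the value $t(x,y,z)$ is then the majority of $x,y,\neg z$.
So $t(x,y,t(x,y,z))$ is the majority of $x,y,z$ and has the triple $000$, which is impossible.

Suppose that $L=\{100,010,001\}$. Let $s\in S$ and $\alpha\in B_1^3$.
The lists $(\alpha,0,0)$, $(\neg\alpha,0,0)$, $(0,0,0,1,1)$ have exactly one $1$ in each position, so $s$ equals $1$ on exactly one of them.
It equals $1$ on the third, so $s(\neg\alpha,0,0)=0$.
The same reasoning for $(\neg\alpha,0,0)$, $(\alpha,0,1)$, $(0,0,0,1,0)$ gives $s(\alpha,0,1)=\neg s(0,0,0,1,0)$.
This value does not depend on $\alpha$, contrary to Lemma \ref{lem:depends}.

Therefore $L=\{100,010,001,111\}$, and $B_1$ is a parity subset.
\end{proof}

It remains to show that the identities of a coupled pair cannot be weakened.

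\begin{lemma}\label{lem:delta}
The language $\Delta$ has no coupled pair of polymorphisms, and hence no majority polymorphism.
\end{lemma}
\begin{proof}
Suppose that $g,h$ is such a pair, and let $d=f(0,1,2)$.
This element is $E_T(0)$-related to $f(0,1,1)=1$, so $d\neq0$.
As $d=g(0,1,2,0,2)$, it is $N_1$-related to $g(0,0,0,1,1)=1$, so $d\neq1$.
As $d=h(0,1,2,0,1)$, it is $N_2$-related to $h(0,0,0,1,1)=1$, so $d\neq2$.
This is a contradiction. The second claim follows from Lemma \ref{lem:examples}.
\end{proof}

\begin{lemma}\label{lem:blocker}
Let $\mathcal C$ be a set of idempotent operators on some set that contains the projections and is closed under composition.
If $\mathcal C$ contains no coupled pair, then $\Delta$ satisfies every linear system that is satisfied by operators of $\mathcal C$.
\end{lemma}
\begin{proof}
For a ternary operator $t(x_0,x_1,x_2)$ in $\mathcal C$, say that
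\begin{itemize}
\item $0$ is excluded if the identity $t(y,x,x)=x$ holds;
\item $1$ is excluded if some $g\in\mathcal C$ satisfies the identities $g(y,y,y,x,x)=x$ and $g(x,y,z,x,z)=t(x,y,z)$;
\item $2$ is excluded if some $h\in\mathcal C$ satisfies the identities $h(y,y,y,x,x)=x$ and $h(x,y,z,x,y)=t(x,y,z)$.
\end{itemize}
As there is no coupled pair, some index is not excluded. Let $\lambda(t)$ be the least one.
If $t$ does not depend on $x_i$, then $i$ is excluded.
For $i=0$ this follows from idempotence.
For $i=1$ take $g(x,y,z,u,v)=t(u,u,v)$, and for $i=2$ take $h(x,y,z,u,v)=t(u,v,v)$.

For an $n$-ary $\varphi\in\mathcal C$ and $\overline v\in\{0,1,2\}^n$ put
$$\varphi_{\overline v}(x_0,x_1,x_2)=\varphi(x_{v_1},\dots,x_{v_n}),\qquad \varphi^*(\overline v)=\lambda(\varphi_{\overline v}).$$
By the last remark $\varphi^*(\overline v)$ is an entry of $\overline v$. So $\varphi^*$ preserves all unary relations.

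We have $\varphi^*(\overline v)\neq0$ exactly when the identity $\varphi_{\overline v}(y,x,x)=x$ holds.
This depends only on the positions of the zeros in $\overline v$. So $\varphi^*$ preserves $E_T(0)$.

Let $(v_j,w_j)\in N_1$ for all $j$, and let $\varphi^*(\overline w)\neq0$. If $w_j\neq0$, then $v_j\in\{0,2\}$. We can therefore define
$$g(x_0,x_1,x_2,x'_0,x'_2)=\varphi(z_1,\dots,z_n),\qquad
z_j=\begin{cases}x_{v_j},&\text{if } w_j=0,\\ x'_{v_j},&\text{if } w_j\neq0.\end{cases}$$
Then $g(y,y,y,x,x)=\varphi_{\overline w}(y,x,x)=x$ and $g(x,y,z,x,z)=\varphi_{\overline v}(x,y,z)$.
Hence $\varphi^*(\overline v)\neq1$, and $\varphi^*$ preserves $N_1$.
For $N_2$ the same formula defines the required operator $h(x_0,x_1,x_2,x'_0,x'_1)$.
Thus $\varphi^*$ is a polymorphism of $\Delta$.

Finally, take a linear identity that holds in $\mathcal C$, with the operators $\varphi$ and $\psi$ on its two sides.
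A side that is a variable is read as the unary identity operator, whose starred version is again the identity.
Assign values from $\{0,1,2\}$ to the variables, and let $\overline v$ and $\overline w$ be the resulting lists of arguments.
The identity gives $\varphi_{\overline v}=\psi_{\overline w}$, so $\varphi^*(\overline v)=\psi^*(\overline w)$.
Hence the starred operators satisfy the same identity.
\end{proof}

\begin{theorem}\label{thm:all}
For a system $\Sigma$ of linear identities the following are equivalent.
\begin{enumerate}
\item[(a)] Every second order conservative language on a finite set that satisfies $\Sigma$ has a majority polymorphism.
\item[(b)] The language $\Delta$ does not satisfy $\Sigma$.
\item[(c)] Whenever idempotent operators on a set satisfy $\Sigma$, some compositions of them and of projections form a coupled pair.
\item[(d)] Every second order $3$-conservative language on any set that satisfies $\Sigma$ has a majority polymorphism.
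\end{enumerate}
Furthermore, $\Sigma$ forces a majority polymorphism in all second order $2$-conservative languages on finite sets if and only if (b) holds and $\Sigma$ cannot be satisfied on $\{0,1\}$ by operators that add an odd number of their arguments modulo $2$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:delta} gives (a)$\Rightarrow$(b), Lemma \ref{lem:blocker} gives (b)$\Rightarrow$(c), and Theorem \ref{thm:three} gives (c)$\Rightarrow$(d).
Statement (a) is a special case of (d).

For the last claim, assume the two conditions, and let $\Gamma$ be a second order $2$-conservative language on a finite set that satisfies $\Sigma$.
By (c) it has a coupled pair. On a parity subset every polymorphism $\varphi$ would satisfy
$$\varphi(\overline x)+\varphi(\overline y)+\varphi(\overline 1+\overline x+\overline y)\equiv1\pmod 2.$$
Taking $\overline x=\overline 0$ gives $\varphi(\overline 1+\overline y)\equiv1+\varphi(\overline y)$, and it follows that $\varphi$ is additive.
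Being idempotent, it is a sum of an odd number of its arguments. Such sums would then satisfy $\Sigma$.
So there is no parity subset, and Theorem \ref{thm:two} gives a majority polymorphism.

Conversely, (b) is necessary by Lemma \ref{lem:delta}.
If odd sums satisfy $\Sigma$, we use an example of Kazda \cite{KazdaBin}.
On $\mathbb Z_2^2$ take all subsets with at most two elements and three equivalences: equal first coordinates, equal second coordinates, and equal sums of coordinates.
Odd sums preserve these relations, so the language satisfies $\Sigma$.
A majority polymorphism would send $00,01,10$ to an element whose coordinates are both $0$ and add up to $1$. Hence there is none.
\end{proof}

\begin{corollary}\label{cor:chain}
A second order $3$-conservative language with a Hagemann--Mitschke chain of polymorphisms of length two has a majority polymorphism.
There is a second order conservative language on three elements that has such a chain of length three and no near unanimity polymorphism of any arity.
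\end{corollary}
\begin{proof}
The first claim follows from Lemma \ref{lem:examples} and Theorem \ref{thm:three}.
For the second, add the relation $P=P_T(1,2)$ to $\Delta$.
Let $p_1(x,y,z)$ be $0$ if $z=0\neq y$, and $x$ otherwise.
Let $p_2(x,y,z)$ be $0$ if some argument is $0$, and otherwise the value that occurs an odd number of times.
Let $p_3(x,y,z)=p_1(z,y,x)$.

Clearly $p_1(x,y,y)=x$ and $p_3(x,x,y)=y$. The four values
$$p_1(x,x,y),\quad p_2(x,y,y),\quad p_2(x,x,y),\quad p_3(x,y,y)$$
are all $0$ if $0\in\{x,y\}$, and are $x,x,y,y$ otherwise. So the three operators form a chain.

Each of them returns one of its arguments, and whether it returns $0$ depends only on the positions of the zeros.
So the unary relations and $E_T(0)$ are preserved.
A nonzero value of $p_1$ is its first argument, and $p_1(0,y,z)=0$. So $p_1$, and with it $p_3$, preserves $P$, $N_1$ and $N_2$.
If $p_2(\overline v)=i\neq0$, then some $v_j=i$, and $(v_j,w_j)\in N_i$ gives $p_2(\overline w)=0$. So $p_2$ preserves $N_i$.
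It preserves $P$ because triples without zeros that are $P$-related coordinatewise are equal.

Suppose that $\varphi$ is a near unanimity polymorphism.
Any value of the form $\varphi(1,\dots,1,0,2,\dots,2)$ is nonzero, since it is $E_T(0)$-related to $\varphi(1,\dots,1,0,1,\dots,1)=1$.
It is $P$-related to the two values obtained by replacing the $0$ with $1$ or with $2$.
These two values lie in $\{1,2\}$, so they are equal.
Moving the $0$ through all positions gives $\varphi(1,\dots,1)=\varphi(2,\dots,2)$, a contradiction.
\end{proof}

\end{document}
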